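# Balanced Risk Sets: An Exact Condition for Semiparametric Inference Beyond Proportional Hazards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence interval for a hazard ratio is reliable only if covariate adjustment leaves a negligible bias. We determine when this is achievable in the model with log-hazard $\theta_o^\top Z+g_o(t,X)$. Let every time section $g_o(t,\cdot)$ belong to a bounded class $\mathcal G$, and let $H(\epsilon)$ be the uniform entropy of the convex hull of $e^{\mathcal G}$. Uniformly valid $\sqrt n$ Wald inference is possible if and only if $H(\epsilon)=o(\epsilon^{-2})$. Uniform $\sqrt n$ estimation is possible if and only if $H(\epsilon)=O(\epsilon^{-2})$. Our estimator needs no smoothness in time, no regularity of the censoring law or the least favorable direction, and no assumed score equation. It also allows time-dependent covariates. A single version built from ReLU networks has the efficient expansion obtained by Ben Arie and Gorfine (2025), without their Assumption A6 and under a weaker smoothness condition. That condition is necessary for uniform Wald inference in the standard composite Hölder classes.

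*Keywords:* Covariate balance, Metric entropy, Minimax lower bound, Partially linear hazard, Uniform inference.

## 1 Introduction

Partially linear hazard models keep an interpretable coefficient for a few covariates $Z$ and adjust flexibly for the remaining covariates $X$. Zhong, Mueller and Wang (2022) studied such a model with a deep network for the effect of $X$, under proportional hazards. When that effect may change with time, the model is a Cox model whose baseline hazard depends on $X$. Sasieni (1992) computed its information bound. Kernel estimators were developed by Dabrowska (1997) and van den Berg et al. (2021).

Ben Arie and Gorfine (2025), cited below as BG, fit the nuisance function $g_o(t,X)$ by a sparse network. Their main inferential result, Theorem 4, gives an efficient expansion for the coefficient at each fixed law, and their Theorem 5 transfers it to a discretized likelihood. The result has three substantial hypotheses:

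1. The function $g_o$ is composite Hölder jointly in time and covariates, and the network size is chosen for that class.
2. The nuisance estimator converges faster than $n^{-1/4}$.
3. The fit solves the efficient score equation up to $o_p(n^{-1/2})$, and the population score has a quadratic nuisance remainder. This is their Assumption A6, which they do not derive from conditions on the data.

Related restrictions have been relaxed in regression by balancing weights. Hirshberg and Wager (2021) and Kong (2025) prove efficiency under Donsker-type conditions, and Pham et al. (2023) use balancing for survival effects in discrete time. For the partially linear regression model, Gu, Yin, Cai and Fan (2026) give rates and asymptotic normality without estimating the treatment regression. Gu (2026) improves the rates by editing initial weights toward balance. The lower bounds in these two papers are worst cases over classes with prescribed error budgets, and Bradic et al. (2019) find a threshold for approximately sparse classes. These results do not decide the question for an arbitrary given class.

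Survival data add a further difficulty. Weights computed on a risk set depend on earlier outcomes, so normality cannot be proved by conditioning on the weights.

### 1.1 Contribution 1: Efficient and Uniformly Valid Inference

We learn strata from a vanishing fraction of the sample. We then project the residuals of the stratified Cox score onto a set of balanced weights, separately at each time. The strata make this correction small, however irregular the dependence between $Z$, $X$ and censoring may be.

The estimator is asymptotically normal uniformly over the model, and it has the efficient influence function at each fixed law (Theorem 1). One network-based version covers all composite classes allowed by BG simultaneously, without A6 and without smoothness in time (Theorem 2). For an ordinary Hölder class with $d$ adjustment covariates, the required smoothness drops from $\alpha>(d+1)/2$ to $\alpha>d/2$.

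### 1.2 Contribution 2: A Necessary and Sufficient Condition

Our main result, Theorem 3, classifies all bounded nuisance classes, subject only to a measurability condition. The classifying quantity is $\limsup_{\epsilon\to0}\epsilon^2H(\epsilon)$. If it is zero, uniform Wald inference is possible. If it is positive and finite, the rate $\sqrt n$ is attainable but uniform Wald inference is not. If it is infinite, the rate itself is unattainable. There are no logarithmic gaps between the cases. Theorem 4 gives the corresponding lower bounds inside the composite classes of BG.

## 2 Model Formulation

Rescale the study period to $[0,1]$. We observe $n$ independent copies of $(N,Y,X,Z)$ with law $P$. Here $N$ is a counting process with at most one jump. The at-risk indicator $Y(t)\in\{0,1\}$ and the covariates $X(t)\in[0,1]^d$ and $Z(t)\in[-1,1]^p$ are predictable. The intensity of $N$ is
$$
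Y(t)\,e^{\theta_o^\top Z(t)}\,\lambda_o(t,X(t)),\qquad \lambda_o=e^{g_o},\tag{2.1}
$$
and $\mathcal M$ denotes $N$ minus its compensator.

The *right-censored model* of BG is the special case with time-fixed covariates and conditionally independent failure and censoring times $U$ and $U^c$. There $T=\min(U,U^c,1)$, $\Delta=1(U\le U^c\wedge1)$, $N(t)=\Delta1(T\le t)$ and $Y(t)=1(T\ge t)$.

Let $\nu$ be the finite measure $Y(t)e^{\theta_o^\top Z(t)}\,dt\,dP$. Let $m(t,X(t))$ be the conditional mean of $Z(t)$ given $(t,X(t))$ under $\nu$. In the right-censored model, $m(t,x)=E(Z\mid T=t,X=x,\Delta=1)$. The efficient score and information for an unrestricted nuisance function are (Sasieni, 1992)
$$
\ell^*=\int_0^1\{Z(t)-m(t,X(t))\}\,d\mathcal M(t),\qquad I_P=\int(Z-m)^{\otimes2}\lambda_o\,d\nu .
$$

Write $[u]=\max\{-1,\min(u,1)\}$. For a class $\mathcal F$ of functions on $[0,1]^d$, let $H(\epsilon,\mathcal F)$ be the supremum, over finitely supported probability measures $Q$, of the logarithm of the $\epsilon$-covering number of $\mathcal F$ in $L_1(Q)$.

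### 2.1 Composite Hölder Class

We use the class $\mathcal H=\mathcal H(q,\boldsymbol\alpha,\mathbf d^*,\tilde{\mathbf d},M)$ of Schmidt-Hieber (2020), in the notation of BG. Its members are compositions $g=g_q\circ\cdots\circ g_0$ on $[0,1]^{1+d}$. The map $g_\ell$ sends a cube in $[-M,M]^{d_\ell^*}$ into a cube in $[-M,M]^{d_{\ell+1}^*}$, with $d_0^*=d+1$ and $d^*_{q+1}=1$. Each component of $g_\ell$ has at most $\tilde d_\ell$ arguments and $\alpha_\ell$-Hölder norm at most $M$. Put
$$
\tilde\alpha_\ell=\alpha_\ell\prod_{j>\ell}(\alpha_j\wedge1),\qquad 
\underline d_\ell=\min(\tilde d_\ell,d,d_1^*,\dots,d_\ell^*),
$$
$$
\bar d_\ell=\begin{cases}\underline d_\ell,&\text{if }\alpha_j\ge1\text{ for all }j<\ell,\\ \tilde d_\ell,&\text{otherwise.}\end{cases}
$$
Thus $\underline d_\ell\le\bar d_\ell\le\tilde d_\ell$ and $\bar d_0=\min(\tilde d_0,d)$. The rate condition of BG is equivalent to $2\tilde\alpha_\ell>\tilde d_\ell$ for all $\ell$.

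### 2.2 Dictionaries and the Neural Network Class

A *dictionary* $\mathcal D$ is a countable set of Borel functions from $[0,1]^d$ to $[-1,1]$. Let $\mathcal K_0$ consist of the finite sums $\sum c_jf_j$ with $f_j\in\mathcal D$, rational $c_j$ and $\sum|c_j|\le1$. Let $\mathcal K$ be the set of pointwise limits of sequences in $\mathcal K_0$. It is convex and symmetric.

Consider all ReLU networks on $\mathbb R^d$ with acyclic connections, one linear output and rational parameters. Encode each network by listing its connections and parameters. A network with $s$ units and parameters, each parameter having at most $b$ bits, then has code length $O\{s(b+\log s)\}$. Enumerate the networks as $F_1,F_2,\dots$ by increasing code length, and set
$$
\mathcal D_{\rm NN}=\{[F_j]/\omega_j:j\ge1\},\qquad \omega_j^2=\log(j+20)\,\log\log(j+20).
$$
This dictionary depends only on $d$. Convex hulls of sequences with such weights are classical in empirical process theory (Dudley, 1987).

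## 3 Balanced Risk-Set Procedure

The inputs are a dictionary, a ball $\Theta=\{\vartheta:\|\vartheta\|\le B\}$, an integer $k\ge2$ and a tolerance $\delta\in(0,1]$. With $L_k=2(2k+1)^{d+p+k}$ and $\Lambda_k=k^3L_k$, we require
$$
1+H(\delta/\Lambda_k,\mathcal K)\le n/\Lambda_k^2.\tag{3.1}
$$
Set aside a pilot sample of $k$ blocks, each of size $n_0=\lfloor n/k^2\rfloor$. The other $n_1=n-kn_0$ subjects form the main sample and are indexed by $i=1,\dots,n_1$.

### 3.1 Construction of the Strata

Define the test functions $\mathcal T=\{[f/\delta]:f\in\mathcal K\}$, and fix an enumeration of $\mathcal T_0=\{[f/\delta]:f\in\mathcal K_0\}$. Note that $\mathcal K\subset\mathcal T$, because $\delta\mathcal K\subset\mathcal K$.

Fix $t$ and drop it from the notation. Let $V=(Y,\lfloor kZ\rfloor/k)$, with rounding applied coordinatewise. For a finitely valued function $S$ of $X$ and a law $Q$ of $(X,V)$, put
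$$
D_Q(S,\phi)=E_Q\big|E_Q\{\phi(X)\mid S,V\}-E_Q\{\phi(X)\mid S\}\big|.
$$
Let $\mathbb Q_j$ be the empirical law of block $j$ at time $t$. Start from $S^1=\lfloor kX\rfloor$. For $j=1,\dots,k$:

1. Let $\phi_j$ be the first member of $\mathcal T_0$ that maximizes $D_{\mathbb Q_j}(S^j,\cdot)$ to within $1/k$.
2. Set $S^{j+1}=(S^j,\lfloor k\phi_j(X)\rfloor)$.

The stratum label at time $t$ is $S=S^{\hat\jmath}$, where $\hat\jmath$ is the first minimizer of $D_{\mathbb Q_j}(S^j,\phi_j)$ over $j\le k$. Each pair $(S^j,V)$ takes at most $L_k$ values.

This refinement scheme is borrowed from weak regularity lemmas (Frieze and Kannan, 1999; Tao, 2006) and multicalibration (Hébert-Johnson et al., 2018). Here it is applied to the magnified and clipped class $\mathcal T$.

### 3.2 Estimation of $\theta_o$

For the main sample, put $r_i=Y_i(t)e^{\vartheta^\top Z_i(t)}$. Let $\bar Z_s(t,\vartheta)$ be the $r_i$-weighted mean of $Z_i(t)$ in stratum $s$, with $0/0=0$. The weighted stratified Cox residuals are
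$$
u_i(t,\vartheta)=r_i\{Z_i(t)-\bar Z_{S_i(t)}(t,\vartheta)\}.
$$
Let $v(t,\vartheta)$ be the Euclidean projection of $u(t,\vartheta)$ onto the closed convex set
$$
\mathcal B_t=\Big\{v\in(\mathbb R^p)^{n_1}:\ v_i=0\text{ if }Y_i(t)=0,\ \ \sup_{f\in\mathcal D}\Big\|\frac1{n_1}\sum_iv_if(X_i(t))\Big\|_\infty\le\delta\Big\}.
$$
This step is in the spirit of the weight editing of Gu (2026). Define
$$
G(\vartheta)=\frac1{n_1}\sum_i\int_0^1e^{-\vartheta^\top Z_i(t)}v_i(t,\vartheta)\,dN_i(t),\qquad 
\hat\theta\in\arg\min_{\vartheta\in\Theta}\|G(\vartheta)\|.
$$
The function $G$ is continuous, so a measurable minimizer exists. It is a finite sum over observed failures. Neither an estimate of $g_o$ nor numerical integration is involved.

### 3.3 Covariance Estimation

Form the matrix with columns $\sqrt n\{G(\hat\theta)-G(\hat\theta+e_j/\sqrt n)\}$, where $e_1,\dots,e_p$ are the coordinate vectors. Let $\hat J$ be its symmetric part, replaced by the identity if it is not positive definite. We estimate the covariance of $\hat\theta$ by $\hat J^{-1}/n$.

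## 4 Asymptotic Theory for $\hat\theta$

### 4.1 Assumptions

Fix positive constants $M$, $\kappa$ and $R$. The estimator does not use them.

**C1.** Model (2.1) holds with a Borel function $g_o$ satisfying $|g_o|\le M$.

**C2.** $\|\theta_o\|\le B-\kappa$ and $I_P\succeq\kappa\,\mathrm{Id}$.

**C3.** $\lambda_o(t,\cdot)\in R\mathcal K$ for every $t$.

After rescaling, Assumptions A1, A2 and A5 of BG imply C1 and C2 for some $\kappa>0$. We assume no covariate density and no lower bound on at-risk probabilities. Nothing is required of $m$ beyond C2.

### 4.2 Asymptotic Results

The proofs are in Appendix A.

**Theorem 1.** *Suppose that $\epsilon^2H(\epsilon,\mathcal K)\to0$ as $\epsilon\to0$. For large $n$, let $k_n$ be the largest $k$ for which (3.1) holds with $\delta=1/(k\sqrt n)$, and use these values in Section 3.*

*(a) Along every sequence of laws $P_n$ satisfying C1–C3 with the same constants,*
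$$
\sqrt n\,\hat J^{1/2}\{\hat\theta-\theta_o(P_n)\}\xrightarrow{D}N(0,\mathrm{Id}),\qquad \hat J\succeq I_{P_n}-o_p(1)\,\mathrm{Id}.
$$

*(b) At every fixed law satisfying C1–C3, $\hat J\to I_P$ in probability and*
$$
\sqrt n(\hat\theta-\theta_o)=I_P^{-1}\frac1{\sqrt n}\sum_{i=1}^n\ell_i^*+o_p(1).\tag{4.1}
$$

By part (a), Wald intervals have uniformly correct asymptotic coverage. They are asymptotically no longer than intervals based on $I_P^{-1}$.

**Theorem 2.** *The dictionary $\mathcal D_{\rm NN}$ satisfies the entropy condition of Theorem 1. If*
$$
2\tilde\alpha_\ell>\bar d_\ell,\qquad \ell=0,\dots,q,\tag{4.2}
$$
*then C3 holds for this dictionary, with one constant $R$, whenever each $g_o(t,\cdot)$ is a time section of some member of $\mathcal H$. Hence one estimator satisfies Theorem 1(a)–(b), under C1–C2, for every composite class obeying (4.2).*

The member of $\mathcal H$ may change arbitrarily with $t$, so $g_o$ need only be measurable in time.

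**Remark (comparison with BG).** BG define their efficient score through the projection $\mathbf g^*$ of $Z$ onto a tangent space of $\mathcal H$. Their A6 forces $\mathbf g^*=m$. Indeed, apply its population expansion at $(\theta_o,g_o+\tau_nb)$, where $b$ is bounded and $\tau_n\to0$ is their nuisance rate. It gives
$$
E\big[\Delta\{Z-\mathbf g^*(T,X)\}\{e^{\tau_nb(T,X)}-1\}\big]=O(\tau_n^2).
$$
Dividing by $\tau_n$ shows that $E[\Delta(Z-\mathbf g^*)b]=0$ for every bounded $b$. Thus, under the hypotheses of their Theorem 4, (4.1) is exactly their expansion. A structured submodel in which $\mathbf g^*\ne m$ can have more information than $I_P$. In that case A6 fails, and we do not claim to attain the larger information.

## 5 Necessity of the Conditions

### 5.1 Two Notions of Uniform Inference

A family of laws $\mathcal Q$ *admits $\sqrt n$ estimation* if
$$
\lim_{y\to\infty}\limsup_{n\to\infty}\inf_{\tilde\theta}\sup_{P\in\mathcal Q}P\big(\sqrt n\|\tilde\theta-\theta_o\|>y\big)=0.
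$$
It *admits Wald inference* if there are estimators $\tilde\theta_1$ of the first coordinate, positive random variables $\sigma_n$ and a constant $\bar\sigma$ such that
$$
\sup_{P\in\mathcal Q}P(\sigma_n>\bar\sigma)\to0,\qquad 
\sup_{P\in\mathcal Q}\sup_z\Big|P\big\{\sqrt n(\tilde\theta_1-\theta_{o1})/\sigma_n\le z\big\}-\Phi(z)\Big|\to0.
$$
We allow $\sigma_n$ to depend on $P$ and do not ask for efficiency. This makes the negative results stronger. Throughout this section $\kappa\le\min(e^{-2M}/12,\,B/2)$. The proofs are in Appendix B.

### 5.2 Arbitrary Nuisance Classes

Let $\mathcal G$ be a nonempty class of Borel functions from $[0,1]^d$ to $[-M,M]$. Assume that every member is a pointwise limit of a sequence from a fixed countable subclass $\mathcal G_0$. Let $\mathcal P(\mathcal G)$ be the set of laws satisfying C1–C2 with $g_o(t,\cdot)\in\mathcal G$ for all $t$. Put
$$
\mathcal C=\operatorname{conv}\{e^{\gamma-M}:\gamma\in\mathcal G\},\qquad 
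\mathsf e(\mathcal G)=\limsup_{\epsilon\to0}\epsilon^2H(\epsilon,\mathcal C).
$$

**Theorem 3.**

*(a) $\mathcal P(\mathcal G)$ admits Wald inference if and only if $\mathsf e(\mathcal G)=0$. In that case the estimator with dictionary $\{e^{\gamma-M}:\gamma\in\mathcal G_0\}$ satisfies Theorem 1(a)–(b) on $\mathcal P(\mathcal G)$.*

*(b) $\mathcal P(\mathcal G)$ admits $\sqrt n$ estimation if and only if $\mathsf e(\mathcal G)<\infty$.*

*Both equivalences remain true when $\mathcal P(\mathcal G)$ is restricted to the right-censored model.*

The convex hull appears because a hazard that switches rapidly among several functions can imitate their average. Part (a) also shows that if any uniformly valid Wald procedure exists, then one exists with asymptotic variance at most $I_P^{-1}$.

### 5.3 Composite Hölder Classes

The next lower bound uses no variation in time, so it applies within the class of BG.

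**Theorem 4.** *Let $M\ge3$. Let $\mathcal Q$ consist of the right-censored laws satisfying C1–C2 with $g_o\in\mathcal H$ and $X$ uniform on $[0,1]^d$.*

*(a) If $2\tilde\alpha_\ell\le\underline d_\ell$ for some $\ell$, then $\mathcal Q$ does not admit Wald inference.*

*(b) If $2\tilde\alpha_\ell<\underline d_\ell$ for some $\ell$, then $\mathcal Q$ does not admit $\sqrt n$ estimation. More precisely, for some $c>0$ and all large $n$,*
$$
\inf_{\tilde\theta}\sup_{P\in\mathcal Q}P\Big(\|\tilde\theta-\theta_o\|>c\,n^{-2\tilde\alpha_\ell/(2\tilde\alpha_\ell+\underline d_\ell)}\Big)\ge\frac14 .
$$

Consequently (4.2) is necessary and sufficient for Wald inference whenever $\bar d_\ell=\underline d_\ell$ for all $\ell$. This holds if $\alpha_0,\dots,\alpha_{q-1}\ge1$. It also holds, for any smoothness indices, if $\tilde d_\ell\le\min(d,d_1^*,\dots,d^*_\ell)$ for all $\ell\ge1$.

For an ordinary Hölder class on $[0,1]^{1+d}$, all three regimes occur. Wald inference is possible for $\alpha>d/2$, and $\sqrt n$ estimation is impossible for $\alpha<d/2$. At $\alpha=d/2$, Wald inference is impossible but $\sqrt n$ estimation is possible. The last claim follows from Theorem 3(b), since $\mathcal C$ lies in a Hölder ball with entropy $O(\epsilon^{-d/\alpha})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

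## 6 Discussion

When time dependence is unrestricted, the feasibility of uniform inference in model (2.1) is decided by the convex hull of the nuisance hazard sections.

The results have three limitations. First, they concern a new estimator and do not show that the sieve likelihood estimator of BG satisfies A6. Second, the procedure is theoretical: $k_n$ grows very slowly, and optimization over $\mathcal D_{\rm NN}$ is not claimed to be tractable. Third, we do not determine the exact minimax rate below the threshold, or close the gap between Theorems 2 and 4 when $\bar d_\ell>\underline d_\ell$.

---

# Supplementary File

## A Proofs for Section 4

Lemmas 1–4 assume C1–C3 and (3.1). In these lemmas, constants $c,C>0$ depend only on $(p,B,M,\kappa,R)$. We write $P$ for expectation over a new subject with the pilot held fixed, $\mathbb P_n$ for the main-sample average, and $\mathbb E$ for expectation over all data. Put $\|v\|_n^2=n_1^{-1}\sum_i\|v_i\|^2$ and $\eta_k=(\log k/k)^{1/2}$.

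Condition (3.1) gives $n\ge\Lambda_k^2$ and $n_0\ge n/(2k^2)$. Also $n_1\ge n/2$. By bounded convergence, all suprema over $\mathcal T$ below equal those over $\mathcal T_0$.

We use the joint filtration of the main sample, with the pilot included at time zero. The stratification rule is jointly measurable in $t$, $x$ and the pilot. The projection onto $\mathcal B_t$ is the limit of the projections onto the polyhedra defined by finite initial segments of $\mathcal D$. Hence $v(t,\vartheta)$ is a Borel function of predictable quantities and is predictable.

**Lemma 1.** *Let $\mathbb Q$ be the empirical law of at least $n_0$ independent subjects. For fixed $t$ and a fixed function $\psi$ of a subject with $|\psi|\le1$,*
$$
\mathbb E\sup_{\phi\in\mathcal T\cup\{1\}}\big|(\mathbb Q-P)\{\psi\,\phi(X(t))\}\big|\le \frac{C}{k^2L_k}.
$$

*Proof.* An $L_1(\mathbb Q)$-net of $\mathcal K$ of radius $\delta/\Lambda_k$ yields a net of $\psi\mathcal T$ of radius $1/\Lambda_k$ whose members are bounded by one. Symmetrization and Hoeffding's maximal inequality give the bound
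$$
2/\Lambda_k+C\big\{(1+H(\delta/\Lambda_k,\mathcal K))/n_0\big\}^{1/2}\le Ck/\Lambda_k.\qquad\square
$$

The next lemma shows that, within strata, every test function is nearly uncorrelated with $(Y,Z)$.

**Lemma 2.** *For each $t$ there is a function $D^*(t)$ of the pilot, with $\mathbb ED^*(t)\le C\eta_k$, such that*
$$
\big|P\big[Y\psi(S,Z)\{\phi(X)-P(\phi(X)\mid S)\}\big]\big|\le D^*(t)\tag{A.1}
$$
*for all $\phi\in\mathcal T$ and all $\psi$ that are bounded by one and 1-Lipschitz in the second argument.*

*Proof.* For a law $Q$, let $p_{sl}=Q(S=s,V=l)$ and $a_{sl}=Q\{\phi\,1(S=s,V=l)\}$. Let $p_s,a_s$ be their sums over $l$, and put $b_s=a_s/p_s\in[-1,1]$. Then $D_Q(S,\phi)=\sum_{s,l}|a_{sl}-p_{sl}b_s|$. For a second law $Q'$ we have $p_s|b_s-b_s'|\le|a_s-a_s'|+|p_s-p_s'|$. Therefore
$$
|D_Q(S,\phi)-D_{Q'}(S,\phi)|\le2\sum_{s,l}\big(|a_{sl}-a'_{sl}|+|p_{sl}-p'_{sl}|\big).
$$
The rule $S^j$ is independent of block $j$. Apply Lemma 1 to at most $L_k$ cells in each of the $k$ blocks. This gives $\mathbb E\varepsilon\le C/k$ for
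$$
\varepsilon=\max_{j\le k}\sup_{\phi\in\mathcal T}|D_{\mathbb Q_j}(S^j,\phi)-D_P(S^j,\phi)|.
$$

Now fix the pilot. Let $\iota_j$ be the conditional mutual information, under $P$, between $V$ and $S^{j+1}$ given $S^j$. The partitions are nested, so the chain rule gives $\sum_{j\le k}\iota_j\le\log\{2(2k+1)^p\}$. The function $\lfloor k\phi_j\rfloor/k$ is determined by $S^{j+1}$, is bounded by one and is within $1/k$ of $\phi_j$. Pinsker's and Jensen's inequalities give
$$
D_P(S^j,\phi_j)\le\sqrt{2\iota_j}+2/k.
$$
Thus $\min_jD_P(S^j,\phi_j)\le C\eta_k$. By the choices of $\phi_j$ and $\hat\jmath$,
$$
\sup_\phi D_P(S,\phi)\le D_{\mathbb Q_{\hat\jmath}}(S^{\hat\jmath},\phi_{\hat\jmath})+1/k+\varepsilon\le C\eta_k+2\varepsilon .
$$

Replacing $Z$ by $\lfloor kZ\rfloor/k$ changes the left side of (A.1) by at most $2\sqrt p/k$. After the replacement, $Y\psi$ is a function of $(S,V)$, so that side is at most $D_P(S,\phi)$. Take $D^*(t)=\sup_\phi D_P(S,\phi)+2\sqrt p/k$. $\square$

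With $r=Ye^{\vartheta^\top Z}$, define the population versions
$$
\mu_s(t,\vartheta)=\frac{P\{1(S=s)\,rZ\}}{P\{1(S=s)\,r\}},\qquad u^0=r\{Z-\mu_S(t,\vartheta)\},
$$
where $0/0=0$. Then $P(u^0\mid S)=0$. The key step is that the weak decorrelation in Lemma 2 suffices for balance at the much finer scale $\delta$, after a small change of the weights.

**Lemma 3.** *For all $t$ and all $\vartheta,\vartheta'\in\Theta$,*
$$
\|v(t,\vartheta)\|_n\le C,\qquad \|v(t,\vartheta)-v(t,\vartheta')\|_n\le C\|\vartheta-\vartheta'\|,\qquad \mathbb E\|v(t,\vartheta)-u^0(t,\vartheta)\|_n^2\le C\eta_k .
$$

*Proof.* The derivatives of $\bar Z_s$ and $\mu_s$ in $\vartheta$ are covariance matrices of bounded vectors. So $u_i$ and $u_i^0$ are bounded and Lipschitz in $\vartheta$. Projection onto $\mathcal B_t$ is 1-Lipschitz and fixes zero. This proves the first two claims.

Since $\bar Z_s-\mu_s$ is bounded,
$$
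\|u-u^0\|_n^2\le C\sum_s\mathbb P_n\{1(S=s)r\}\,\|\bar Z_s-\mu_s\|=C\sum_s\|\mathbb P_n\{1(S=s)u^0\}\|.
$$
Each average on the right is centered given the pilot. Hence $\mathbb E\|u-u^0\|_n^2\le CL_k/\sqrt n\le C/k$.

Let $v^0$ be the projection of $u^0$ onto $\mathcal B_t$, and put $e=u^0-v^0$. Since $\|v-u^0\|_n\le\|u-u^0\|_n+\|e\|_n$, it remains to bound $e$.

The projection acts separately on the $p$ coordinates, so consider one of them. Work with vectors indexed by the risk set, with $\langle a,b\rangle=n_1^{-1}\sum a_ib_i$. Let $\mathsf K$ be the closure of $\{(f(X_i))_i:f\in\mathcal K_0\}$. It is compact, convex and symmetric. The constraint set is $\delta\mathsf K^\circ$, where $\mathsf K^\circ$ is the polar set.

Choose a constant $C_0$ exceeding both $2\sup|u_i^0|$ and $\sup|u_i^0|^2$. The projection inequality gives
$$
0\le\sup_{v'\in\delta\mathsf K^\circ}\langle e,v'\rangle=\langle e,v^0\rangle\le\|u^0\|_n^2\le C_0 .
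$$
By the bipolar theorem, $\delta e/C_0\in\mathsf K$. So the vector $[e/C_0]$ is a limit of vectors $(\phi(X_i))_i$ with $\phi\in\mathcal T_0$. Using $|e_i-C_0[e_i/C_0]|\le e_i^2/C_0$, we obtain
$$
\|e\|_n^2\le\langle e,u^0\rangle\le C_0\sup_{\phi\in\mathcal T}|\mathbb P_n(u^0\phi)|+\tfrac12\|e\|_n^2 .
$$
Since $P(u^0\mid S)=0$, Lemma 2 gives $\sup_\phi|P(u^0\phi)|\le CD^*(t)$. Lemma 1, applied given the pilot, gives $\mathbb E\sup_\phi|(\mathbb P_n-P)(u^0\phi)|\le C/k$. Hence $\mathbb E\|e\|_n^2\le C\eta_k$. $\square$

Write $\mu=\mu_{S(t)}(t,\theta_o)$, and define
$$
\xi=\int_0^1(Z-\mu)\,d\mathcal M,\qquad \bar\xi=\mathbb P_n\xi,\qquad J=\int(Z-\mu)^{\otimes2}\lambda_o\,d\nu .
$$
Given the pilot, the $\xi_i$ are independent, identically distributed, bounded by $C$ and centered, with covariance $J$. Since $\mu$ and $\lambda_o$ are functions of $(t,X(t))$,
$$
J=I_P+\int(m-\mu)^{\otimes2}\lambda_o\,d\nu\succeq I_P.\tag{A.2}
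$$

**Lemma 4.** *There are a $C$-Lipschitz matrix function $A$ on $\Theta$, depending on the pilot, and a random variable $\Omega$ with $\mathbb E\Omega\le C\eta_k^{1/(2p+2)}$, such that $\|A(\theta_o)-J\|\le\Omega$ and, for all $\vartheta\in\Theta$,*
$$
\|G(\vartheta)-\bar\xi+A(\vartheta)(\vartheta-\theta_o)\|\le C\delta+\Omega\,(n^{-1/2}+\|\vartheta-\theta_o\|),\tag{A.3}
$$
$$
\|A(\vartheta)(\vartheta-\theta_o)\|\ge c\|\vartheta-\theta_o\|.\tag{A.4}
$$
*Consequently, outside an event of probability at most $C\eta_k^{1/(2p+2)}$,*
$$
\|\hat\theta-\theta_o\|\le C(\|\bar\xi\|+\delta+n^{-1/2}).\tag{A.5}
$$

*Proof.* Put $w_i=e^{-\vartheta^\top Z_i}v_i$ and $\zeta_\vartheta(z)=z\int_0^1e^{\{\theta_o+s(\vartheta-\theta_o)\}^\top z}ds$. Then $e^{\vartheta^\top z}-e^{\theta_o^\top z}=\zeta_\vartheta(z)^\top(\vartheta-\theta_o)$. Since $v_i$ vanishes off the risk set, (2.1) gives
$$
G(\vartheta)=n_1^{-1/2}\mathbb M(\vartheta)-\hat A(\vartheta)(\vartheta-\theta_o)+\int_0^1\frac1{n_1}\sum_iv_i\lambda_o(t,X_i)\,dt,
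$$
where
$$
\mathbb M(\vartheta)=\frac1{\sqrt{n_1}}\sum_i\int_0^1w_i\,d\mathcal M_i,\qquad 
\hat A(\vartheta)=\int_0^1\frac1{n_1}\sum_iw_i\,\zeta_\vartheta(Z_i)^\top\lambda_o(t,X_i)\,dt .
$$
The balance constraints extend from $\mathcal D$ to $\mathcal K$. By C3, the last term in $G$ therefore has norm at most $\sqrt pR\delta$.

*The drift.* Let $\bar\lambda=P\{\lambda_o(t,X)\mid S\}$, and define
$$
A(\vartheta)=\int_0^1P\big[Y\{Z-\mu_S(t,\vartheta)\}\zeta_\vartheta(Z)^\top\bar\lambda\big]dt .
$$
For fixed $\vartheta$, we pass from $\hat A$ to $A$ in three steps.

1. Replacing $v$ by $u^0$ costs $C\eta_k^{1/2}$ in expected norm, by Lemma 3.
2. Replacing $\mathbb P_n$ by $P$ then costs $Cn^{-1/2}$.
3. Replacing $\lambda_o$ by $\bar\lambda$ costs $C\eta_k$, by Lemma 2, because $\lambda_o(t,\cdot)/R\in\mathcal T$.

Both $\hat A$ and $A$ are $C$-Lipschitz. A net of $\Theta$ with mesh $\gamma=\eta_k^{1/(2p+2)}$ gives
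$$
\mathbb E\sup_\Theta\|\hat A-A\|\le C\gamma+C\gamma^{-p}\eta_k^{1/2}\le C\gamma .
$$

Because $P(u^0\mid S)=0$,
$$
A(\theta_o)=\int(Z-\mu)^{\otimes2}\bar\lambda\,d\nu,\qquad 
A(\vartheta)(\vartheta-\theta_o)=\int\{\mu_S(t,\vartheta)-\mu_S(t,\theta_o)\}\bar\lambda\,d\nu .
$$
The first identity and Lemma 2 give $\mathbb E\|A(\theta_o)-J\|\le C\eta_k$. The first identity also gives $A(\theta_o)\succeq e^{-2M}J\succeq c\,\mathrm{Id}$.

The derivative of $\mu_s(t,\cdot)$ at $\vartheta'$ is the covariance of $Z$ among those at risk in stratum $s$, under the law tilted by $e^{\vartheta'^\top Z}$. These tilted laws have uniformly bounded density ratios. So this covariance dominates $c$ times its value at $\theta_o$. Integrating along the segment from $\theta_o$ to $\vartheta$ gives
$$
(\vartheta-\theta_o)^\top A(\vartheta)(\vartheta-\theta_o)\ge c\,(\vartheta-\theta_o)^\top A(\theta_o)(\vartheta-\theta_o),
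$$
which proves (A.4).

*The martingale.* The martingale isometry and Lemma 3 give $\mathbb E\|\mathbb M(\theta_o)-\sqrt{n_1}\bar\xi\|^2\le C\eta_k$.

Let $s=\|\vartheta-\vartheta'\|$. Each coordinate of $\mathbb M(\vartheta)-\mathbb M(\vartheta')$ is the terminal value of a martingale with predictable variation at most $Cs^2$. Almost surely no two subjects fail together, so its jumps are at most $\sup_t\|w(t,\vartheta)-w(t,\vartheta')\|_n\le Cs$.

A martingale with jumps bounded by $a$ and predictable variation bounded by $b^2$ exceeds $x$ with probability at most $\exp\{-x^2/(2ax+2b^2)\}$ (van de Geer, 1995, Lemma 2.1). The increments of $\mathbb M$ thus have subexponential norm at most $Cs$. Chaining (van der Vaart and Wellner, 1996, Corollary 2.2.5) yields, for every $y>0$,
$$
\mathbb E\sup_{\vartheta\in\Theta,\ \|\vartheta-\theta_o\|\le y}\|\mathbb M(\vartheta)-\mathbb M(\theta_o)\|\le Cy .
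$$
Use this with $y=n^{-1/4}$ inside the ball of that radius, and with $y=2B$ outside it. Then
$$
\mathbb E\sup_{\vartheta\in\Theta}\frac{n_1^{-1/2}\|\mathbb M(\vartheta)-\mathbb M(\theta_o)\|}{n^{-1/2}+\|\vartheta-\theta_o\|}\le Cn^{-1/4}\le C/k .
$$
Let $\Omega$ be the sum of this supremum, $\sup_\Theta\|\hat A-A\|$, $\|A(\theta_o)-J\|$ and $2\|\mathbb M(\theta_o)-\sqrt{n_1}\bar\xi\|$. Then (A.3) holds.

Finally, $\|G(\hat\theta)\|\le\|G(\theta_o)\|$. Apply (A.3) at both points and use (A.4). This gives (A.5) on the event $\Omega\le c/2$, and Markov's inequality bounds the probability of its complement. $\square$

**Proof of Theorem 1.** For each fixed $k$ we have $H\{1/(k\Lambda_k\sqrt n),\mathcal K\}=o(n)$. Hence $k_n\to\infty$, $\sqrt n\delta\to0$ and $n_1/n\to1$.

Along any sequence $P_n$, Lemma 4 gives $\sqrt n(\hat\theta-\theta_o)=O_p(1)$. It also gives, for each fixed $y$,
$$
\sup_{\|h\|\le y}\big\|\sqrt n\,G(\theta_o+h/\sqrt n)-\sqrt n\,\bar\xi+Jh\big\|=o_p(1).\tag{A.6}
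$$
By C2 and (A.2), the point $\theta_o+J^{-1}\bar\xi$ lies in $\Theta$ with probability tending to one. By (A.6), $G$ is $o_p(n^{-1/2})$ at this point, and hence also at $\hat\theta$. A second use of (A.6) gives
$$
\sqrt n(\hat\theta-\theta_o)=J^{-1}\sqrt n\,\bar\xi+o_p(1),\qquad \hat J=J+o_p(1).\tag{A.7}
$$
Given the pilot, the vectors $J^{-1/2}\xi_i$ are independent, centered and uniformly bounded, with identity covariance. The Lindeberg theorem, (A.2) and (A.7) prove (a).

Now fix $P$. Given the pilot, $\mu$ is the $L_2(\nu)$-projection of $m$ onto functions of $(t,S(t))$. The label $S(t)$ determines $\lfloor k_nX(t)\rfloor$. So for each continuous function $b$,
$$
\|m-\mu\|_{L_2(\nu)}\le\big\|m-b\big(t,\lfloor k_nX(t)\rfloor/k_n\big)\big\|_{L_2(\nu)} .
$$
Continuous functions are dense in $L_2$ of any finite Borel measure on $[0,1]^{1+d}$. The left side therefore tends to zero, uniformly in the pilot.

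It follows that $J\to I_P$. By the martingale isometry, $\sqrt n\,\mathbb P_n(\xi-\ell^*)=o_p(1)$. The $o(n)$ pilot subjects contribute $o_p(\sqrt n)$ to $\sum_i\ell_i^*$. Now (A.7) proves (b). $\square$

The next lemma uses local Taylor approximation as in Yarotsky (2017) and Schmidt-Hieber (2020). As in Nakada and Imaizumi (2020), we approximate only near the set of attainable arguments. Constants may now depend on the parameters of $\mathcal H$.

**Lemma 5.** *Let $\rho=\max_\ell\bar d_\ell/\tilde\alpha_\ell$. For every $g\in\mathcal H$, $t\in[0,1]$ and integer $r\ge1$, some network of code length at most $C2^{r\rho}r^2$ approximates $e^{g(t,\cdot)}$ uniformly to within $C2^{-r}$.*

*Proof.* Replace $g_q$ by $e^{g_q}$, which changes only the Hölder radius. Fix $t$. For a component $\gamma$ of $g_\ell$, let $E\subset\mathbb R^{\tilde d_\ell}$ be the set of its arguments as $x$ varies.

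The set $E$ is covered by $Ch^{-\bar d_\ell}$ cubes of side $h$, for $0<h\le1$. With exponent $\tilde d_\ell$ this is immediate. If $\alpha_j\ge1$ for all $j<\ell$, then $E$ is a Lipschitz image of $[0,1]^d$, and also of a bounded subset of $\mathbb R^{d_j^*}$ for each $1\le j\le\ell$. This gives the exponent $\underline d_\ell$.

Put $\epsilon=2^{-r}$ and $\epsilon_\ell=\epsilon^{1/\prod_{j>\ell}(\alpha_j\wedge1)}$ for $-1\le\ell\le q$. We compute the outputs of layer $\ell$ to within $C\epsilon_\ell$, by induction. For $\ell=-1$, use $x$ and a rounded value of $t$.

At layer $\ell$, let $h$ be the largest power of two not exceeding $\epsilon_\ell^{1/\alpha_\ell}=\epsilon^{1/\tilde\alpha_\ell}$. Then $\epsilon_{\ell-1}\le\min(\epsilon_\ell,2h)$. The network built so far supplies a vector $u$ within $C\epsilon_{\ell-1}$ of the true argument $y\in E$.

For a large constant $C'$, consider the points $z\in h\mathbb Z^{\tilde d_\ell}$ within $C'h$ of $E$. There are $O(\epsilon^{-\rho})$ of them. Let $P_z$ be the Taylor polynomial of $\gamma$, of the largest degree below $\alpha_\ell$, at a point of $E$ nearest to $z$. Form
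$$
\sum_zP_z(u)\prod_i(1-|u_i-z_i|/h)_+ .
$$
The products are nonnegative and sum to one at $u$. Whenever a product is nonzero,
$$
|P_z(u)-\gamma(y)|\le C\|u-y\|+Ch^{\alpha_\ell}\le C\epsilon_\ell .
$$
So the sum is within $C\epsilon_\ell$ of $\gamma(y)$.

Each summand is a polynomial, of bounded degree and with bounded coefficients, in bounded quantities that ReLU units compute exactly. The construction of Yarotsky (2017, Proposition 3) multiplies two bounded numbers to accuracy $\eta$ with $O(\log(1/\eta))$ units and rational parameters of $O(\log(1/\eta))$ bits. Use it with $\eta=\epsilon_\ell\epsilon^\rho$, and round the coefficients to the same accuracy. The additional error is $O(\epsilon_\ell)$. The final network has $O(2^{r\rho}r)$ units and parameters, each parameter having $O(r)$ bits. $\square$

**Proof of Theorem 2.** Fix $j_0$. Then $\mathcal K_0\subset\mathcal K'+\mathcal K''$, where $\mathcal K'$ and $\mathcal K''$ are the absolutely convex hulls of the dictionary elements with $j\le j_0$ and $j>j_0$. The first has entropy at most $j_0\log(3/\epsilon)$ for $\epsilon\le1$.

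Let $W$ be the isonormal Gaussian process on $L_2(Q)$. Each $W([F_j])$ has variance at most one. A union bound gives $\mathbb E\sup_j|W([F_j])|/\sqrt{\log(j+20)}\le C$. Hence
$$
\mathbb E\sup_{f\in\mathcal K''}W(f)\le C\{\log\log(j_0+20)\}^{-1/2}.
$$
By Sudakov's inequality, the $L_2(Q)$-entropy at radius $\epsilon$ is at most $C\epsilon^{-2}$ times the square of this expectation. It dominates the $L_1(Q)$-entropy. Therefore
$$
\limsup_{\epsilon\to0}\epsilon^2H(\epsilon,\mathcal K)\le C/\log\log(j_0+20).
$$
Letting $j_0\to\infty$ proves the entropy condition.

Under (4.2) we have $\rho<2$. Let $F^{(r)}$ be the networks of Lemma 5, and put $F^{(0)}=0$. For a large integer $C_1$, the network $2^r(F^{(r)}-F^{(r-1)})/C_1$ is bounded by one on $[0,1]^d$. It thus equals $[F_{j_r}]$ for an index with $\log j_r\le C2^{r\rho}r^2$. Consequently
$$
e^{g(t,\cdot)}=\sum_{r\ge1}C_12^{-r}\omega_{j_r}\,\frac{[F_{j_r}]}{\omega_{j_r}},\qquad 
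\sum_{r\ge1}C_12^{-r}\omega_{j_r}\le C\sum_{r\ge1}2^{-r(1-\rho/2)}r^{3/2}<\infty .
$$
The bound does not depend on $g$ or $t$. This proves C3. $\square$

## B Proofs for Section 5

A class *$s$-shatters* $x_1,\dots,x_L$ if there are levels $b_1,\dots,b_L$ such that, for each $\sigma\in\{\pm1\}^L$, some member $f$ satisfies $\sigma_j\{f(x_j)-b_j\}\ge s$ for all $j$. Let $\operatorname{fat}(s)$ be the supremum of such $L$.

Theorem 1 of Mendelson and Vershynin (2003) states the following. For a class bounded by one, any probability measure $Q$ and $0<\beta<1$, the logarithm of the $L_2(Q)$-covering number at radius $\beta$ is at most $C\operatorname{fat}(c\beta)\log(2/\beta)$, with absolute constants.

We need a version without the logarithm. Stronger results of this kind are due to Rudelson and Vershynin (2006). The case needed here has a short proof.

**Lemma 6.** *Let $\mathcal C$ be a class bounded by one. If $\operatorname{fat}(s)=O(s^{-2})$ as $s\to0$, then $H(\epsilon,\mathcal C)=O(\epsilon^{-2})$. The same holds with $o$ in place of $O$.*

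*Proof.* Fix $Q$ and $r\ge1$. Put $s_j=2^{-j}$ and $\beta_j=3^{-(r-j)/2}$. For $f\in\mathcal C$ we define approximations $f^{(0)}=0,f^{(1)},\dots,f^{(r)}$.

Given $f^{(j)}$, consider the class $\{[(f'-f^{(j)})/s_j]:f'\in\mathcal C\}$. Any set that it $s$-shatters is $ss_j$-shattered by $\mathcal C$. So it has an $L_2(Q)$-net of radius $\beta_j$ and log-size at most $C\operatorname{fat}(cs_j\beta_j)\log(2/\beta_j)$. Fix one such net for each value of $f^{(j)}$. Let $e_j$ be the net element nearest to $[(f-f^{(j)})/s_j]$, and put $f^{(j+1)}=f^{(j)}+s_je_j$.

Let $a_j=Q(|f-f^{(j)}|-s_j)_+$, so that $a_0=0$. The triangle inequality and the bound $(x-\tfrac12)_+\le x^2$ give $a_{j+1}\le a_j+s_j\beta_j^2$. Hence $a_r\le2s_r$ and $Q|f-f^{(r)}|\le3s_r$. Counting the possible functions $f^{(r)}$ gives
$$
H(3\cdot2^{-r},\mathcal C)\le C\sum_{i\ge1}i\,\operatorname{fat}\big(c\,2^{-r}(4/3)^{i/2}\big).
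$$
Under either hypothesis, $\psi(s)=s^2\operatorname{fat}(s)$ is bounded on $(0,\infty)$, because $\operatorname{fat}$ is nonincreasing and vanishes for $s>1$. The right side is at most
$$
C\,4^r\sum_{i\ge1}i\,(3/4)^i\,\psi\big(c\,2^{-r}(4/3)^{i/2}\big).
$$
This is $O(4^r)$. If $\psi(s)\to0$ as $s\to0$, it is $o(4^r)$ by dominated convergence. $\square$

We next construct two mixtures that are hard to distinguish. Shared random signs in the two nuisance functions are a device of Robins et al. (2009). We combine it with a censoring law that makes the observed time uninformative.

Let $X$ have law $Q$. Take finitely many functions $\varphi_j\ge0$ that sum to one on the support of $Q$. Suppose that $\mathcal A(x)=\{j:\varphi_j(x)>0\}$ has at most $r$ elements. Let $\pi$ be the probability that $\mathcal A(X)$ meets $\mathcal A(X')$, where $X'$ is an independent copy of $X$.

Given signs $\sigma=(\sigma_j)$ and $X$, let $Z_1,\dots,Z_p$ be independent signs. The last $p-1$ are uniform, and
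$$
E(Z_1\mid X)=\frac1{2r}\sum_{j\in\mathcal A(X)}\sigma_j .
$$
For a positive function $b(x)$ and small $a>0$, consider
$$
\begin{aligned}
\text{Hypothesis 0:}&\quad\theta_o=0,&\lambda_o&=b\Big(1+2ra\sum_j\sigma_j\varphi_j\Big),\\
\text{Hypothesis 1:}&\quad\theta_o=\operatorname{artanh}(a)\,e_1,&\lambda_o&=b\sqrt{1-a^2}.
\end{aligned}\tag{B.1}
$$
Assume that these functions $\lambda_o$ take values in $[e^{-M},e^M]$ on the support of $Q$. The failure hazard $h_o=e^{\theta_o^\top Z}\lambda_o$ then lies in $[e^{-M}/2,2e^M]$.

Let the censoring hazard be $4e^M-h_o$. Then $\min(U,U^c)$ is exponential with rate $4e^M$ and independent of $(X,Z)$. Moreover
$$
P(\Delta=1\mid T,X,Z)=1(T<1)\,h_o(T\mid X,Z)/(4e^M).\tag{B.2}
$$
Since $\operatorname{Var}(Z\mid X)\succeq\frac34\mathrm{Id}$,
$$
I_P\succeq\frac{e^{-2M}}8\,(1-e^{-4})\,\frac34\,\mathrm{Id}\succeq\frac{e^{-2M}}{12}\,\mathrm{Id}.
$$
So C1–C2 hold for small $a$. These statements remain true if $\lambda_o$ is replaced by any time-dependent function with values in $[e^{-M},e^M]$, with the censoring hazard changed accordingly.

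**Lemma 7.** *Draw $\sigma$ uniformly. The two resulting mixture laws of $n$ subjects are within $Can\sqrt\pi$ in total variation, where $C$ depends only on $M$ and $r$.*

*Proof.* The variables $(X_i,Z_i,T_i)_{i\le n}$ have the same law under both mixtures, so condition on them. Call subject $i$ isolated if $\mathcal A(X_i)$ meets no other $\mathcal A(X_{i'})$.

For an isolated subject, the signs indexed by $\mathcal A(X_i)$ are conditionally independent of all other signs. Their conditional density with respect to the uniform law is $1+Z_{i1}(2r)^{-1}\sum_{j\in\mathcal A(X_i)}\sigma_j$. Each of them therefore has conditional mean $Z_{i1}/(2r)$.

The conditional mean of this subject's hazard under Hypothesis 0 is thus $b(X_i)(1+aZ_{i1})$. This equals its hazard under Hypothesis 1. By (B.2), the indicators $\Delta_i$ of the isolated subjects have the same product law under both mixtures. They are also independent of the remaining indicators.

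For every other subject and every $\sigma$, the success probabilities under the two hypotheses differ by at most $Ca$. They either both vanish or both lie in $[e^{-2M}/8,1/2]$. By convexity, the conditional Kullback–Leibler divergence is at most $Ca^2$ times the number of subjects that are not isolated. This number has mean at most $n^2\pi$. Pinsker's inequality completes the proof. $\square$

**Lemma 8.** *Let $a$ run through a positive sequence tending to zero. Suppose that for each $a$ and $n$ there are two finitely supported priors on $\mathcal Q$, with $\theta_{o1}=0$ and $\theta_{o1}=\operatorname{artanh}a$ respectively, whose $n$-sample mixtures are within $Can\sqrt{\pi_a}$ in total variation. If $\pi_a=O(a^2)$, then $\mathcal Q$ does not admit Wald inference. If $\pi_a=o(a^2)$, it does not admit $\sqrt n$ estimation.*

*Proof.* Fix $y>0$ and take $n=\lceil y^2/a^2\rceil$. The two parameter values differ by at least $y/\sqrt n$. The total variation distance is at most $C\{y^2+o(1)\}\sqrt{\pi_a}/a$.

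If $\pi_a=o(a^2)$, this distance tends to zero. Every estimator then has error exceeding $y/(3\sqrt n)$ with probability at least $1/2-o(1)$ under some law in $\mathcal Q$. Since $y$ is arbitrary, $\sqrt n$ estimation is impossible.

Suppose that $\pi_a=O(a^2)$ and that Wald inference is possible. The event $\{\tilde\theta_1\le0\}$ has probability $1/2+o(1)$ under the first mixture. Under the second, its probability is at most $\Phi(-y/\bar\sigma)+o(1)$. Hence $\Phi(y/\bar\sigma)-1/2\le C'y^2$ for all $y>0$. This is false for small $y$. $\square$

**Proof of Theorem 3.** *Sufficiency.* With the stated dictionary, C3 holds with $R=e^M$. Every member of $\mathcal K_0$ has the form $sf-(1-s)f'$ with $f,f'\in\mathcal C$ and $s\in[0,1]$. Hence
$$
H(3\epsilon,\mathcal K)\le2H(\epsilon,\mathcal C)+\log(2+1/\epsilon).
$$
If $\mathsf e(\mathcal G)=0$, Theorem 1 applies. It gives Wald inference with $\sigma_n^2=(\hat J^{-1})_{11}$ and $\bar\sigma^2=2/\kappa$.

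If $\mathsf e(\mathcal G)<\infty$, then $H(\epsilon,\mathcal K)\le C_0\epsilon^{-2}$ for small $\epsilon$. Fix $k$ and take $\delta=(2C_0/n)^{1/2}\Lambda_k^2$. Then (3.1) holds for large $n$. By (A.5) and Chebyshev's inequality,
$$
\lim_{y\to\infty}\limsup_{n\to\infty}\sup_PP(\sqrt n\|\hat\theta-\theta_o\|>y)\le C\eta_k^{1/(2p+2)} .
$$
The constant $C$ does not depend on $k$. Since $k$ is arbitrary, $\mathcal P(\mathcal G)$ admits $\sqrt n$ estimation.

*Necessity.* By Lemma 6, if $\mathsf e(\mathcal G)>0$ there is a sequence $s\to0$ along which $\mathcal C$ $s$-shatters sets $\{x_1,\dots,x_L\}$ with $Ls^2$ bounded away from zero. If $\mathsf e(\mathcal G)=\infty$, we can arrange that $Ls^2\to\infty$.

Let $b_j$ be the shattering levels. Every vector in the cube $\prod_j[b_j-s,b_j+s]$ is the vector of values of a member of $\mathcal C$. Indeed, no linear functional separates a point of this cube from the convex hull of the $2^L$ shattering vectors.

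Use (B.1) with $Q$ uniform on the $x_j$, $\varphi_j=1_{\{x_j\}}$, $b(x_j)=e^Mb_j$, $r=1$ and $a=s/2$. Then $\pi=1/L$. Since $0<b_j\le1$, every function $\lambda_o$ in (B.1) agrees on the $x_j$ with a member of $e^M\mathcal C$. It is therefore the mean of $e^\gamma$ for a random $\gamma$ taking finitely many values in $\mathcal G$.

It remains to replace these means by admissible hazards. Divide $[0,1]$ into $L'$ equal intervals. Given $\sigma$, let $g_o(t,\cdot)$ be an independent copy of $\gamma$ on each interval, and choose the censoring hazard as before. This gives two finitely supported priors on right-censored laws in $\mathcal P(\mathcal G)$.

The joint law of $\sigma$ and $(X_i,Z_i,T_i)_{i\le n}$ is unchanged. Outside an event of probability $O(n^2/L')$, the times $T_i<1$ fall in distinct intervals. The corresponding subjects then use independent copies of $\gamma$. Since (B.2) is linear in $\lambda_o$, the conditional law of their indicators is the same as under (B.1).

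For large $L'$, Lemma 7 therefore holds for the new priors with its constant doubled. We have $\pi=O(a^2)$ when $\mathsf e(\mathcal G)>0$, and $\pi=o(a^2)$ when $\mathsf e(\mathcal G)=\infty$. Lemma 8 proves both negative statements, already in the right-censored model. $\square$

**Proof of Theorem 4.** Fix $\ell$ and write $s=\underline d_\ell$. Choose a smooth function $\varphi\ge0$, supported in $(-1,1)^s$, whose integer translates sum to one. For small $h>0$, use (B.1) with $Q$ uniform on $[0,1]^d$ and
$$
\varphi_j(x)=\varphi\big((x_1,\dots,x_s)/h-j\big),\qquad b=1,\qquad r=2^s,\qquad a=c_0h^{\tilde\alpha_\ell}.
$$
Here $j\in\mathbb Z^s$, and only finitely many $\varphi_j$ are nonzero on the cube. We have $\pi\le(4h)^s$.

We check that the log-hazards belong to $\mathcal H$. Under Hypothesis 1, $g_o$ is a small constant, so this is clear. Under Hypothesis 0, let layers $0,\dots,\ell-1$ copy $x_1,\dots,x_s$. The definition of $\underline d_\ell$ makes this possible. Let one component of layer $\ell$ compute
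$$
h^{\alpha_\ell-\tilde\alpha_\ell}\log\Big(1+2ra\sum_j\sigma_j\varphi_j\Big).
$$
Its derivatives of order $i$ are bounded by $C_ic_0h^{\alpha_\ell-i}$. For small $c_0$, it is therefore bounded by $h^{\alpha_\ell}$ and has $\alpha_\ell$-Hölder norm at most one.

Put $y_{\ell+1}=h^{\alpha_\ell}$ and $y_{j+1}=y_j^{\alpha_j\wedge1}$ for $j>\ell$. In layer $j>\ell$, apply the identity if $\alpha_j\ge1$, and the map $u\mapsto y_j^{\alpha_j}[u/y_j]$ otherwise. On $[-1,1]$ these maps have Hölder norm at most $3$. On $[-y_j,y_j]$ they multiply by $y_{j+1}/y_j$, and the product of these factors is $h^{\tilde\alpha_\ell-\alpha_\ell}$. Set all unused components to zero. The composition is exactly $\log\lambda_o$, so $g_o\in\mathcal H$.

If $2\tilde\alpha_\ell\le s$, then $\pi=O(a^2)$ as $h\to0$. Lemmas 7 and 8 prove (a).

For (b), take $h=c_1n^{-2/(2\tilde\alpha_\ell+s)}$. For small $c_1$, Lemma 7 bounds the total variation distance by $1/2$. Every estimator then has error exceeding $a/3$ with probability at least $1/4$ under some law in $\mathcal Q$. Since $a\asymp n^{-2\tilde\alpha_\ell/(2\tilde\alpha_\ell+s)}$, this is the stated bound. When $2\tilde\alpha_\ell<s$ we have $\sqrt n\,a\to\infty$, so $\sqrt n$ estimation is impossible. $\square$
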